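\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Equilibria of the Step-bid Electricity Market behind Projected Solutions: an Approximation Scheme and PPAD-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected solutions were proposed by Aussel et al. (J Optim Theory Appl 170:818--837, 2016) as a substitute for the equilibria of a pay-as-bid electricity market with step bids. This paper treats the mixed equilibria of that market itself. We assume that ties are broken by a fixed priority and that no adjustable price can be set below marginal cost. For every fixed $\varepsilon>0$ and any number of producers and steps, a deterministic polynomial-time algorithm finds mixed bids from which no producer can gain more than $\varepsilon$ times its capacity times the price cap. This yields an approximation scheme for the asymmetric Bertrand--Edgeworth oligopoly with constant marginal costs and inelastic demand. In contrast, for $N$ producers with individual price bounds, accuracy $N^{-\gamma}$ is PPAD-hard for every $\gamma>0$, even if the demand is known and each producer submits a single price. As an application, we compare these equilibria with the projected solution of the quadratic-bid model, which we show to be computable in polynomial time.
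\end{abstract}

\section{Introduction}

A pay-as-bid electricity market is a game between $N$ producers and an independent system operator (ISO). Producer $i$ has a capacity $Q_i$ and a marginal cost $c_i(\cdot)$, and announces a nondecreasing step function $\psi_i$ of unit prices. The breakpoints are fixed, and the price of each step lies between prescribed bounds. Given the demand $D$, the ISO solves
\begin{equation}\label{iso}
\min_q\ \sum_{i=1}^N\int_0^{q_i}\psi_i(u)\,du\qquad\text{s.t.}\quad q_i\in[0,Q_i],\quad \sum_{i=1}^Nq_i=D,
\end{equation}
and producer $i$ earns $\int_0^{q_i}(\psi_i(u)-c_i(u))\,du$. These profits are discontinuous and not quasiconcave in the prices, so the usual methods for equilibrium problems do not apply.

A common remedy is to replace step bids by quadratic payment functions (see, e.g., \cite{ABP}). To return to admissible bids, Aussel, Sultana and Vetrivel \cite{ASV} introduced projected solutions, in which an equilibrium of the quadratic game is projected onto the step bids. The notion was carried over to quasi-equilibrium problems in \cite{CZ}. Recently, Aussel, Jauny, Sultana and Valecha \cite{AJSV} proposed two iterative methods for projected solutions. They applied them to this market with two producers, under additional inequalities on the data, and with ten producers, after modifying the constraint map. These works leave open the question that motivates them: can one compute the equilibria of the market with step bids?

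That question is old even for a single step, where the market is a Bertrand--Edgeworth oligopoly and pure equilibria often fail to exist \cite{Edg}. Mixed equilibria have been described for duopolies \cite{OP,FFH}, for symmetric or almost symmetric firms \cite{Viv,DS,AHP}, and in part for asymmetric oligopolies \cite{Hir}. On the computational side, approximation schemes are known for anonymous games \cite{DP} and for certain ranking games \cite{GGKV}. Our market belongs to neither class, since capacities differ and the number of relevant prices grows with $N$. Hardness is known for first-price auctions with private values, under subjective priors \cite{FGHLP} or specially designed tie-breaking rules \cite{CP}, and the complexity of network Cournot competition is studied in \cite{HM}. To our knowledge, neither an approximation scheme nor a hardness result was available for mixed equilibria of the market \eqref{iso} with complete information.

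In this paper we prove both. Ties are broken by a fixed priority, adjustable prices cannot be set below marginal cost, and the gain from a deviation is measured relative to the price cap times the deviator's own capacity.
\begin{itemize}
\item[(i)] A mixed $\varepsilon$-equilibrium can be computed in time $n^{O(\varepsilon^{-12})}$, where $n$ is the length of the input (Theorem \ref{thm_ptas}). The numbers of producers and steps, the capacities and the price bounds are arbitrary, and the demand may be random with finitely many values.
\item[(ii)] For every $\gamma>0$, computing an $N^{-\gamma}$-equilibrium is PPAD-hard (Theorem \ref{thm_hard}). This holds with known demand, both for single-step bids and for the format of \cite[Section 6]{AJSV}. The proof uses individual price bounds.
\end{itemize}
Thus the market admits a polynomial-time approximation scheme, but no scheme that is also polynomial in $1/\varepsilon$ unless all problems in PPAD are solvable in polynomial time. The exponent in (i) is far too large for numerical use.

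The algorithm follows the moment-matching approach of Daskalakis and Papadimitriou \cite{DP}. It borrows the smoothing by small trembles from \cite{GT,CDS} and the separation of large and small summands from the study of threshold functions \cite{Ser}. The new ingredient is that the supply at a bounded number of places in the merit order nearly determines the payoff of every deviation. The hardness proof has two parts. We first build circuits out of overlapping price ranges, assuming a suitable random demand. We then show that a Bertrand--Edgeworth oligopoly of large producers generates this randomness in every accurate equilibrium.

Section \ref{sec_basic} describes the model and the tools. Section \ref{sec_alg} contains the algorithm, and Section \ref{sec_hard} the hardness proof. In Section \ref{sec_proj} we return to projected solutions.

\section{Basic Concepts}\label{sec_basic}

All data are rational, and prices are scaled so that the price cap is $1$. The capacity of producer $i$ is divided into \emph{blocks} $(q_i^{j-1},q_i^j]$, where $0=q_i^0<\dots<q_i^{k_i}=Q_i$. Block $j$ has a \emph{band} $[a_i^j,b_i^j]\subseteq[0,1]$, and both $a_i^j$ and $b_i^j$ are nondecreasing in $j$. A block is \emph{fixed} if $a_i^j=b_i^j$. A \emph{bid} is a nondecreasing function $\psi_i$ which takes a constant value $p_i^j\in[a_i^j,b_i^j]$ on block $j$. The marginal cost $c_i:(0,Q_i]\to[0,1]$ is affine on each block, which allows quadratic production costs. The demand $D\geq0$ is a random variable with finitely many values, independent of the bids. We call it \emph{known} if it is constant.

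The ISO orders the blocks lexicographically by price, producer index and block index. It buys in this order until the demand is met or the supply is exhausted. Let $S_{-i}(p)$ be the quantity of the rivals that is ahead of an offer of producer $i$ at price $p$. The profit of producer $i$ per unit of capacity is
\begin{equation}\label{payoff}
\theta_i=\frac1{Q_i}\int_0^{Q_i}\big(\psi_i(u)-c_i(u)\big)\Pr\big[S_{-i}(\psi_i(u))+u\leq D\big]\,du .
\end{equation}
The following assumption holds throughout.

\begin{assumption}\label{A1}
If block $j$ of producer $i$ is not fixed, then $c_i(u)\leq a_i^j$ on this block.
\end{assumption}

The contribution of a fixed block to \eqref{payoff} does not depend on the bid of its owner. We omit these contributions, which changes no incentive. Then $0\leq\theta_i\leq1$.

\begin{definition}
A \emph{profile} $x=(x_i)$ consists of independent, finitely supported distributions of bids. Let $v_i=\sup_{\psi_i}\theta_i(\psi_i,x_{-i})$, the supremum being over all bids with real prices. The profile is an \emph{$\varepsilon$-equilibrium} if $\theta_i(x)\geq v_i-\varepsilon$ for all $i$. It is a \emph{well-supported} $\varepsilon$-equilibrium if $\theta_i(\psi_i,x_{-i})\geq v_i-\varepsilon$ for all $i$ and all $\psi_i$ in the support of $x_i$.
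\end{definition}

In computations, a profile is an explicit list of rational bids and probabilities. Payoffs can be estimated by a compression argument of the kind used in approximate counting \cite{GKM}.

\begin{lemma}\label{lem_eval}
Given a profile $x$, a bid $\psi_i$ and $\eta>0$, one can compute $\theta_i(\psi_i,x_{-i})$ within $\eta$ in time polynomial in the length of the data and $1/\eta$.
\end{lemma}
\begin{proof}
For each price $p$ of $\psi_i$, the variable $S_{-i}(p)$ is a sum of $N-1$ independent terms. Let $J=\lceil N/\eta\rceil$. Add the terms one at a time, and after each addition replace the current law by the one with mass $1/J$ at each of its quantiles of order $1/J,2/J,\dots,1$. A replacement changes the distribution function by at most $1/J$, and convolution does not increase the uniform distance between distribution functions. The final error is therefore at most $\eta$. All atoms are sums of input quantities, and \eqref{payoff} can be integrated exactly for the resulting laws.
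\end{proof}

\begin{lemma}\label{lem_ws}
For $0<\zeta<1$, a $\zeta^2$-equilibrium can be converted into a well-supported $(2N+6)\zeta$-equilibrium in time polynomial in the length of the data and $1/\zeta$.
\end{lemma}
\begin{proof}
Estimate the payoff of each bid in the support of $x_i$ within $\zeta$, and delete the bids whose estimate is more than $3\zeta$ below the best estimate. The deleted bids earn less than $v_i-\zeta$, so they have total probability at most $\zeta$. The remaining bids earn at least $v_i-\zeta^2-5\zeta$. Conditioning all producers on their remaining bids changes every payoff by at most $N\zeta$.
\end{proof}

We need the Kolmogorov--Rogozin inequality and the $L^1$ form of the Berry--Esseen theorem. Write $\mathcal Q(Z)=\sup_z\Pr[z\leq Z\leq z+\frac12]$.

\begin{lemma}[\cite{Pet,CGS}]\label{lem_prob}
There is an absolute constant $C$ such that the following hold for independent random variables $Z_l$ with sum $Z$.
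\begin{itemize}
\item[(i)] $\mathcal Q(Z)\leq C\big(\sum_l(1-\mathcal Q(Z_l))\big)^{-1/2}$.
\item[(ii)] If $0<\Var Z<\infty$, then $Z$ can be coupled with a normal variable $Z^\circ$ of the same mean and variance so that $\E|Z-Z^\circ|\leq C\sum_l\E|Z_l-\E Z_l|^3/\Var Z$. In particular, $\E|Z-Z^\circ|\leq C$ if all $Z_l$ take values in $[0,1]$.
\end{itemize}
\end{lemma}

For the class PPAD we refer to \cite{Pap}. Our reduction starts from the following problem.

\begin{definition}[\cite{DFHM}]
An instance of \textsc{Pure-Circuit} consists of variables and gates. Each gate involves three distinct variables, and each variable is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each variable so that the following hold.
\begin{itemize}
\item[-] A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
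\item[-] A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal the input.
\end{itemize}
\end{definition}

\begin{lemma}[\cite{DFHM}]\label{lem_pc}
\textsc{Pure-Circuit} is PPAD-complete.
\end{lemma}

\section{Approximation Scheme for Market Equilibria}\label{sec_alg}

Fix $\varepsilon\in(0,1)$ and put
\[
m=\lceil25/\varepsilon\rceil,\qquad \eta=\frac1m,\qquad R=(m+1)^2+1,\qquad \kappa=\frac{\eta}{R},\qquad L=\frac N\kappa .
\]

\subsection{Reduction to a Finite Game}

A sequence of integers $0\leq\ell_0\leq\dots\leq\ell_m\leq m$ defines a bid of producer $i$ by
\begin{equation}\label{menu}
p_i^j=\med\big(a_i^j,\ \ell_{g(j)}/m,\ b_i^j\big),\qquad g(j)=\lfloor mq_i^j/Q_i\rfloor,
\end{equation}
where $\med$ denotes the median. These bids, indexed by their sequences, form the \emph{menu} of producer $i$. There are at most $4^{m+1}$ of them. The $m+1$ bids given by constant sequences are called \emph{flat}. They include the lowest bid $(a_i^j)_j$ and the highest bid $(b_i^j)_j$.

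\begin{lemma}\label{lem_menu}
For every bid $\psi$ of producer $i$ there is a menu bid $\psi'$ such that $\theta_i(\psi',x_{-i})\geq\theta_i(\psi,x_{-i})-2\eta$ for all profiles $x$.
\end{lemma}
\begin{proof}
Set $\psi(u)=0$ for $u\leq0$, and take $\ell_g=\lfloor m\psi(gQ_i/m)\rfloor$. If $u$ lies in block $j$, then $u-\eta Q_i<g(j)Q_i/m\leq q_i^j$. Hence
\[
\psi(u-\eta Q_i)-\eta\leq\psi'(u)\leq\psi(u),
\]
and so $\int_0^{Q_i}(\psi-\psi')\leq2\eta Q_i$. Every unit is at least as likely to be sold under $\psi'$ as under $\psi$. By \textbf{A}\ref{A1}, its margin is nonnegative unless its block is fixed. The claim follows from \eqref{payoff}.
\end{proof}

Let $\mathcal X_i$ be the set of distributions on the menu that have at most $R$ bids in their support, have probabilities that are multiples of $1/L$, and give probability at least $\kappa$ to each flat bid. Put $\mathcal X=\prod_i\mathcal X_i$. The \emph{menu regret} of a profile is the largest gain that any producer obtains by deviating to a menu bid.

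\begin{lemma}\label{lem_exist}
Some $x^*\in\mathcal X$ has menu regret at most $3\eta$.
\end{lemma}
\begin{proof}
Require each producer to put mass $\kappa$ on each flat bid, and let it distribute the remaining mass freely over its menu. By Nash's theorem \cite{Nash}, this game has an equilibrium. Its menu regret is at most $(m+1)\kappa\leq\eta$.

All payoffs depend on $x_i$ only through the marginal laws of $\ell_0,\dots,\ell_m$. For producer $i$, this is clear from \eqref{payoff}. For a rival, note that $i$ offers at least $q_i^j$ ahead of a given offer exactly when its block $j$ is ahead of that offer. The marginal laws have $m(m+1)$ parameters. By Carath\'eodory's theorem, the free mass may therefore be placed on at most $m(m+1)+1$ bids, and the support then has at most $R$ elements.

Round the probabilities down to multiples of $1/L$ and give the deficit to one flat bid. As $\kappa$ is a multiple of $1/L$, the result lies in $\mathcal X$. Each $x_i$ moves by at most $R/L=\eta/N$ in total variation, so every payoff changes by at most $\eta$.
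\end{proof}

\subsection{Signatures of a Profile}

A \emph{slot} is a pair $(p,i)$, where $p$ is a price that occurs in the menu of producer $i$. Number the slots $1,\dots,T$ in lexicographic order, and add an empty slot $0$. For a menu bid $s$, let $s(t)$ be the quantity that it offers in slots up to $t$. Under a profile, let $X_i(t)$ be this quantity for the random bid of $i$, and put $X(t)=\sum_iX_i(t)$ and $X_{-i}(t)=X(t)-X_i(t)$. If producer $i$ offers its unit $u$ in slot $t$, then this unit is sold exactly when $X_{-i}(t)+u\leq D$.

Let $K\geq2$ be an integer, to be chosen below. For each slot $t$, put $\rho_i(t)=\max_ss(t)-\min_ss(t)$, where $s$ runs over the menu of $i$. The \emph{head} of $t$ is a fixed set of $K$ producers with the largest values of $\rho_i(t)$, or the set of all producers if $N\leq K$. The other producers form the \emph{tail}. Let $\rho$ be the smallest value of $\rho_i(t)$ in the head. If $\rho>0$, put
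\[
Y_i=\big(X_i(t)-\min_ss(t)\big)/\rho\in[0,1]
\]
for $i$ in the tail, and otherwise put $Y_i=0$. The \emph{signature} of $x\in\mathcal X$ at $t$ consists of the strategies $x_i$ of the head and the two integers
\[
\sum_{i\in\text{tail}}\lfloor N\,\E Y_i\rfloor,\qquad \sum_{i\in\text{tail}}\lfloor N\Var Y_i\rfloor,
\]
both of which lie in $[0,N^2]$.

\begin{lemma}\label{lem_sig}
One can choose $K=O(\kappa^{-1}\eta^{-2})$ so that, whenever $x,y\in\mathcal X$ have the same signature at $t$,
\[
\big|\Pr\nolimits_x[X_{-i}(t)\leq z]-\Pr\nolimits_y[X_{-i}(t)\leq z]\big|\leq\eta\qquad\text{for all } i \text{ and } z\in\mathbb R.
\]
\end{lemma}
\begin{proof}
If the tail is empty or $\rho=0$, the two laws coincide. Otherwise let $Y$ and $Y'$ be the sums of the $Y_l$ over the tail without $i$, under $x$ and $y$ respectively. Their means differ by at most $2$, and so do their variances. Normal variables with these moments can be coupled at mean distance at most $2+\sqrt2$. By Lemma \ref{lem_prob}(ii), there is a coupling with $\E|Y-Y'|\leq2C+4$. (A sum with variance zero is itself a degenerate normal variable.)

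Let $Z$ be the sum of $X_l(t)/\rho$ over the head without $i$. It has the same law under both profiles, and we take it independent of $(Y,Y')$. It has at least $K-1$ terms. Since the lowest and highest bids are flat, each term takes two values at distance at least $1$, each with probability at least $\kappa$. Lemma \ref{lem_prob}(i) gives $\mathcal Q(Z)\leq C(\kappa(K-1))^{-1/2}$. Finally,
\[
\big|\Pr[Z+Y\leq z]-\Pr[Z+Y'\leq z]\big|\leq\mathcal Q(Z)\,\E\big(2|Y-Y'|+1\big)\leq\frac{C(4C+9)}{\sqrt{\kappa(K-1)}},
\]
which is at most $\eta$ for a suitable $K$.
\end{proof}

There are too many slots to enumerate the signatures at all of them. The next lemma shows that $d=2+2/(\kappa\eta)$ slots suffice.

\begin{lemma}\label{lem_marks}
For each $x^*\in\mathcal X$ there is a set $\mathcal M$ of at most $d$ slots with the following property. If $y\in\mathcal X$ has the same signatures as $x^*$ on $\mathcal M$, then
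\[
|\theta_i(s,y_{-i})-\theta_i(s,x^*_{-i})|\leq2\eta\qquad\text{for all } i\text{ and all menu bids } s .
\]
\end{lemma}
\begin{proof}
The function $A(t)=\Pr_{x^*}[X(t)\leq D]$ is nonincreasing. Let $\mathcal M$ consist of $0$, $T$, and both $t-1$ and $t$ whenever $\lfloor A(t-1)/(\kappa\eta)\rfloor\neq\lfloor A(t)/(\kappa\eta)\rfloor$. Then $|\mathcal M|\leq d$.

Suppose that some menu bid of $i$ offers the unit $u$ in slot $t$, and put $\pi^y=\Pr_y[X_{-i}(t)+u\leq D]$. By \eqref{payoff}, it suffices to prove $|\pi^y-\pi^{x^*}|\leq2\eta$. For $t\in\mathcal M$, this follows from Lemma \ref{lem_sig} by conditioning on $D$.

Let $t\notin\mathcal M$, and let $t'<t<t''$ be the nearest elements of $\mathcal M$. By construction, $A(t')-A(t'')\leq\kappa\eta$. By \eqref{menu}, some flat bid $f$ also offers $u$ in slot $t$. Put $A_f^y(\cdot)=\Pr_y[X_{-i}(\cdot)+f(\cdot)\leq D]$. Conditioning on the bid of $i$ writes $A$ as an average of nonincreasing functions, among which $A_f^{x^*}$ has weight at least $\kappa$. Hence
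\[
A_f^{x^*}(t')-A_f^{x^*}(t'')\leq\eta .
\]
Since $f(t')<u\leq f(t'')$, we have $A_f^y(t'')\leq\pi^y\leq A_f^y(t')$, and likewise for $x^*$. By Lemma \ref{lem_sig}, $A_f^y$ and $A_f^{x^*}$ differ by at most $\eta$ at $t'$ and at $t''$. This proves the claim.
\end{proof}

\subsection{The Algorithm and its Analysis}

\begin{algorithm}[H]
\caption{Method to find an $\varepsilon$-equilibrium of the market}\label{algo}
\begin{algorithmic}
\Statex \textbf{Iteration:} For each set $\mathcal M$ of at most $d$ slots and each list $\Sigma$ of signatures on $\mathcal M$, perform the steps below. If a search fails, pass to the next pair $(\mathcal M,\Sigma)$.
\Statex \textbf{Step 1:} Find $y\in\mathcal X$ with signatures $\Sigma$.
\Statex \textbf{Step 2:} For all $i$ and all menu bids $s$, compute $\tilde\theta_i(s)$ within $\eta$ of $\theta_i(s,y_{-i})$. Let
\[
\mathcal B_i=\Big\{x_i\in\mathcal X_i:\ \sum_sx_i(s)\tilde\theta_i(s)\geq\max_s\tilde\theta_i(s)-9\eta\Big\}.
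\]
\Statex \textbf{Step 3:} Find $x\in\prod_i\mathcal B_i$ with signatures $\Sigma$.
\Statex \textbf{Step 4:} Estimate all $\theta_i(s,x_{-i})$ within $\eta$. If the resulting estimate of the menu regret is at most $21\eta$, stop and output $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_ptas}
Consider a market as in Section \ref{sec_basic} that satisfies \textbf{A}\ref{A1}, with input length $n$. For every $\varepsilon\in(0,1)$, Algorithm \ref{algo} outputs an $\varepsilon$-equilibrium in deterministic time $n^{O(\varepsilon^{-12})}$.
\end{theorem}
\begin{proof}
Any output has menu regret at most $23\eta$. By Lemma \ref{lem_menu}, it is a $25\eta$-equilibrium, and $25\eta\leq\varepsilon$.

To see that there is an output, take $x^*$ from Lemma \ref{lem_exist}, its set $\mathcal M$ from Lemma \ref{lem_marks}, and its signatures $\Sigma$. Step 1 succeeds for this pair, and $|\tilde\theta_i(s)-\theta_i(s,x^*_{-i})|\leq3\eta$. Since $x^*$ has menu regret at most $3\eta$, we get $x_i^*\in\mathcal B_i$, so Step 3 succeeds. Applying Lemma \ref{lem_marks} to the profile $x$ found there gives $|\tilde\theta_i(s)-\theta_i(s,x_{-i})|\leq5\eta$. Thus $x$ has menu regret at most $19\eta$ and passes Step 4.

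Steps 1 and 3 are performed by dynamic programming. The strategy of a producer in one of the heads is prescribed by $\Sigma$. The remaining conditions prescribe at most $2d$ integer sums, to which the producers contribute separately. We process the producers one at a time and store one partial profile for each attainable vector of partial sums. There are at most $(N^2+1)^{2d}$ such vectors. Steps 2 and 4 use Lemma \ref{lem_eval}.

Finally, $d=O(m^4)$, $K=O(m^5)$, $T\leq(m+1)n$ and
\[
|\mathcal X_i|\leq\big(4^{m+1}(L+1)\big)^R=n^{O(m^3)}.
\]
There are $n^{O(m^3Kd)}=n^{O(m^{12})}$ pairs $(\mathcal M,\Sigma)$, and each takes time $n^{O(m^4)}$.
\end{proof}

For the classical oligopoly, neither the priority rule nor \textbf{A}\ref{A1} is needed.

\begin{corollary}\label{cor_be}
Suppose that each producer has one block and a constant marginal cost $c_i\in[0,1]$, and may choose any price in $[0,1]$. In time $n^{O(\varepsilon^{-12})}$ one can compute a profile that is an $\varepsilon$-equilibrium for every rule of sharing the residual demand among tied producers.
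\end{corollary}
\begin{proof}
Let $\xi=1/\lceil2/\varepsilon\rceil$, and compute a $\xi$-equilibrium for the bands $[\min(c_i,1-\xi),1-\xi]$, which satisfy \textbf{A}\ref{A1}. Raise each price of producer $i$ by $i\zeta$, where $N\zeta>0$ is smaller than $\xi$ and than every gap between distinct prices in use. This preserves the merit order and removes all ties. No profit decreases, and each is at least $-\xi$.

A deviation to $p\leq c_i+\xi$ earns at most $\xi$. If $p>c_i+\xi$, then $p-\xi$ lies in the band of $i$. Every rival that was ahead of $p-\xi$ before the change is now strictly cheaper than $p$. Hence $p$ earns at most $\xi$ more than $p-\xi$ did. In both cases the gain is at most $2\xi\leq\varepsilon$.
\end{proof}

\section{Hardness of Accurate Equilibria}\label{sec_hard}

We reduce \textsc{Pure-Circuit} to an auxiliary game on intervals, then to a market with random demand, and finally to a market with known demand.

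\subsection{Interval Games}

In an \emph{interval game}, player $i$ has a positive integer weight $w_i$ and an interval with endpoints $\alpha_i<\beta_i$. All endpoints are distinct, and we number them $1,\dots,T$ from left to right. Put $\Xi=\sum_iw_i$. Each endpoint $t$ has a \emph{switch} $\sigma_t\in\{0,1\}$ and an integer \emph{level} $\tau_t\in[-\Xi,\Xi]$. For a vector $x$ with entries $x_i\in[0,1]$, define the \emph{loads} and \emph{incentives} by
\[
\lambda_t=\sum_{j:\ \alpha_j<t<\beta_j}w_jx_j,\qquad
\Delta_i=\sigma_{\beta_i}(\lambda_{\beta_i}-\tau_{\beta_i})-\sigma_{\alpha_i}(\lambda_{\alpha_i}-\tau_{\alpha_i}).
\]
We call $x$ a \emph{solution} if $x_i=1$ whenever $\Delta_i\geq1$, and $x_i=0$ whenever $\Delta_i\leq-1$.

Two features make it difficult to build circuits. A long interval affects every endpoint that it covers, and an interval that carries a signal out of a gate also acts back on that gate. We deal with the first by reading differences of loads, and with the second by pairing each signal with its negation.

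\begin{proposition}\label{prop_interval}
It is PPAD-hard to find a solution of an interval game, even if $\Xi$ is bounded by a polynomial in $T$.
\end{proposition}
\begin{proof}
Take an instance of \textsc{Pure-Circuit}. For each NOR gate, create four \emph{inverting channels} from each input to the output. For each PURIFY gate, create four \emph{direct channels} from the input to each output. Call those to the first output \emph{low} and those to the second \emph{high}. Let $J$ be the number of channels. Give them distinct numbers $j\in\{1,\dots,2J\}$, with $j\leq J$ for low channels and $j>J$ for high ones. Put
\[
Z=2J+2,\qquad W_1=2JZ,\qquad W_2=2(W_1+2J+1).
\]
There are three kinds of players. Switches and levels that are not mentioned are $0$.

\emph{Nodes.} Each variable $v$ is a player of weight $W_1$ with an interval $I_v$. These intervals are disjoint. Both switches are $1$, and the level at the right endpoint is specified below.

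\emph{Comparators.} A channel with number $j$ that leaves $u$ has two comparators of weight $W_2$ inside $I_u$, one direct and one inverting. All comparators are disjoint. The direct one has switch $1$ at its right endpoint, and the inverting one at its left endpoint. In both cases the level there is $Zj-1$.

\emph{Wires.} Each comparator has a wire of weight $1$. One endpoint of the wire, its \emph{source}, lies inside the comparator and has switch $1$ and level $W_2/2$. For a channel from $u$ to $v$, the comparator of the same type as the channel has the \emph{main} wire. Its other endpoint lies in $I_v$, outside all comparators. The second wire is the \emph{twin}, and its other endpoint lies to the right of all nodes.

Let $x$ be a solution. Define the \emph{signal} $y$ of a wire to be its value if the source is its right endpoint, and one minus its value otherwise. The load at the source is $W_2x_{\mathrm{comp}}$ plus a number in $[0,W_1+2J]$, where $x_{\mathrm{comp}}$ is the value of the comparator. Therefore $y=x_{\mathrm{comp}}$ whenever $x_{\mathrm{comp}}\in\{0,1\}$.

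At an endpoint of a comparator in $I_u$, the load is $W_1x_u$ plus a number in $[0,2J]$. Say that channel $j$ leaving $u$ is \emph{on} if $x_u\geq j/(2J)$ and \emph{off} if $x_u\leq(j-1)/(2J)$. If it is on, the load exceeds the level by at least $1$. The direct comparator then has value $1$ and the inverting one has value $0$. If it is off, the load is below the level by at least $1$, and these values are exchanged. In both cases
\begin{equation}\label{twin}
y_{\mathrm{main}}+y_{\mathrm{twin}}=1 .
\end{equation}
Since the channel numbers are distinct, at most one channel leaving $u$ is neither on nor off.

Only wires cover the endpoints of a node $v$, and a wire that covers both does not contribute to $\lambda_{\beta_v}-\lambda_{\alpha_v}$. A wire arriving from the right contributes $y$, and one arriving from the left contributes $y-1$. A wire leaving to the right contributes $1-y$, and one leaving to the left contributes $-y$. We can therefore choose $\tau_{\beta_v}$, of absolute value at most $3J+6$, so that
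\[
\Delta_v=\sum_{\text{channels into }v}y_{\mathrm{main}}\ -\ \vartheta_v\ -\sum_{\text{channels leaving }v}(y_{\mathrm{main}}+y_{\mathrm{twin}}-1).
\]
Here $\vartheta_v=6$ if $v$ is the output of a NOR gate, and $\vartheta_v=2$ otherwise. By \eqref{twin}, the last sum lies in $[-1,1]$.

Assign $x_v$ to the variable $v$ if $x_v\in\{0,1\}$, and $\bot$ otherwise. If both inputs of a NOR gate are $0$, the eight incoming signals equal $1$, so the output has incentive at least $1$. If one input is $1$, the signals sum to at most $4$, so the incentive is at most $-1$. In the same way, an output of a PURIFY gate is $1$ if its four channels are on, and $0$ if they are off. For the input $u$ of such a gate, the low channels are on if $x_u\geq\frac12$, and the high channels are off if $x_u\leq\frac12$. All of them are on if $x_u=1$ and off if $x_u=0$. Thus every gate is satisfied, and Lemma \ref{lem_pc} applies.
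\end{proof}

\subsection{Markets with Random Demand}

By a \emph{$\Psi$-market} we mean a market in which each producer has one block and a constant marginal cost, and the demand is described by $\Pr[D\geq y]=\Psi(y)$ for $0<y\leq W$. Here $W$ is the total capacity, and $\Psi:[0,W]\to[\frac78,1]$ is continuous, nonincreasing and piecewise affine. Such a demand need not have finitely many values, and it serves only as an intermediate step.

\begin{proposition}\label{prop_random}
Given an interval game, put $g=1/(10T)$ and $\mu=g^2/(100\,\Xi)$. One can construct in polynomial time a $\Psi$-market satisfying \textbf{A}\ref{A1} such that each of its well-supported $\mu/4$-equilibria yields a solution of the game.
\end{proposition}
\begin{proof}
We use prices and costs in $[-2,2]$ and accuracy $\mu$. The map $z\mapsto(z+2)/4$ then gives the statement.

Put $h_t=1+gt\leq1.1$, and call $(h_{t-1}^2,h_t^2]$ the \emph{cell} $t$. Player $i$ becomes a producer with capacity $w_i$, band $[h_{\alpha_i}^2,h_{\beta_i}^2]$ and cost $-h_{\alpha_i}h_{\beta_i}$. For each $t=1,\dots,T$, we add a \emph{wall}: a producer of capacity $2\Xi$ whose cost and fixed price are $h_t^2$. The walls have the largest indices. A player who bids in cell $t$ has exactly $t-1$ walls ahead, so its units occupy positions in $\mathcal J_t=[2(t-1)\Xi,(2t-1)\Xi]$ in the merit order.

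Let $i(t)$ be the player with endpoint $t$. On $\mathcal J_t$, define
\[
\Psi(y)=\frac{1-\mu\sigma_t(y-y_t)}{h_t},\qquad
y_t=2(t-1)\Xi+\sum_{j:\ \beta_j<t}w_j+\frac{w_{i(t)}}2+\tau_t .
\]
There $|y-y_t|\leq2\Xi$, so $|h_t\Psi(y)-1|\leq g^2/50$. Interpolate affinely between consecutive intervals $\mathcal J_t$, and keep $\Psi$ constant after the last one. Since $h_{t+1}/h_t\geq1+g/1.1$, the function $\Psi$ is nonincreasing. Its values lie in $[\frac78,1]$.

Consider a well-supported $\mu$-equilibrium and a player $i$. Write $\alpha=\alpha_i$, $\beta=\beta_i$ and $H=h_\alpha+h_\beta\in[2,2.2]$. We have
\[
\frac{h_t^2+h_\alpha h_\beta}{h_t}=H-\frac{(h_t-h_\alpha)(h_\beta-h_t)}{h_t}.
\]
Whatever the rivals do, a price in a cell $t$ with $\alpha<t<\beta$ therefore earns at most $H-0.8g^2$, while the price $h_\alpha^2$ earns at least $H-0.1g^2$. So $i$ uses only the price $h_\alpha^2$, with some probability $x_i$, and prices in cell $\beta$. In particular, no player other than $i(t)$ bids in cell $t$.

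Let $t\in\{\alpha,\beta\}$. The expected capacity of the other players ahead of a bid of $i$ in cell $t$ is $\sum_{\beta_j<t}w_j+\lambda_t$. As $\Psi$ is affine on $\mathcal J_t$, the price $h_t^2$ earns exactly
\[
H\big(1-\mu\sigma_t(\lambda_t-\tau_t)\big),
\]
and the other prices in cell $\beta$ earn less than $h_\beta^2$ does. The price $h_\alpha^2$ thus earns $H\mu\Delta_i$ more than $h_\beta^2$. Since $H\geq2$, the vector $x$ is a solution.
\end{proof}

\subsection{Markets with Known Demand}

For $M\geq2$, consider the \emph{base oligopoly} with producers $0,1,\dots,M$. They have zero costs, the band $[0,1]$, and capacities $w_0=2$ and $w_1=\dots=w_M=1$. The demand is $M+1$. Thus the last producer in the merit order loses one unit, and the others sell everything. Exact equilibria of such almost symmetric oligopolies are studied in \cite{Viv,DS}. We need the following stability property.

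\begin{lemma}\label{lem_base}
Let $\varepsilon\leq10^{-3}$. In a well-supported $\varepsilon$-equilibrium of the base oligopoly, let $G_i(p)$ be the probability that $i$ bids at most $p$. If $2-1/p\in[\frac15,\frac12]$, then
\[
\big|w_iG_i(p)-(2-1/p)^{1/M}\big|\leq300\,\varepsilon\qquad\text{for all } i .
\]
\end{lemma}
\begin{proof}
Let $L_i(z)$ be the probability that $i$ is last when it bids $z$. Its payoff is $z(1-L_i(z)/w_i)$. Every price used by $i$ is at least $v_i-\varepsilon$, and a rival who bids below this number is never last. Hence $v_l\geq v_i-\varepsilon$ for all $i,l$. The price $1$ shows that $v_0\geq\frac12$, while the last of all bids in use earns at most $\frac12$. Therefore $\frac12-\varepsilon\leq v_i\leq\frac12+2\varepsilon$ for all $i$, and all prices in use exceed $\frac13$. With $\varphi(z)=1-1/(2z)$, we obtain
\begin{align}
L_i(z)/w_i&\geq\varphi(z)-6\varepsilon&&\text{for all } z\in[\tfrac13,1],\label{low}\\
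L_i(z)/w_i&\leq\varphi(z)+6\varepsilon&&\text{for all } z \text{ used by } i.\label{up}
\end{align}

By hypothesis, $\varphi(p)\in[\frac1{10},\frac14]$. Put $g_i=w_iG_i(p)$, $g=\max_ig_i$ and $H=\prod_iG_i(p)$. Letting $z\downarrow p$ in \eqref{low} shows that all $G_i(p)$ are positive and that $H/g\geq\varphi(p)-6\varepsilon$. Applying \eqref{up} to the last bid in use with price at most $p$ gives $H/g_i\leq\varphi(p)+6\varepsilon$ for its owner $i$. Consequently,
\begin{equation}\label{prod}
|H/g-\varphi(p)|\leq6\varepsilon .
\end{equation}

Suppose that $G_i(p)<1$, and let $p'$ be the lowest price above $p$ used by $i$. For $l\neq i$, let $F_l\geq G_l(p)$ be the probability that $l$ is ahead of this bid. Put $F_i=G_i(p)$ and $F=\prod_lF_l$. By \eqref{up} for $i$, and by \eqref{low} for $l\neq i$ with $z\uparrow p'$,
\[
\frac F{w_iF_i}\leq\varphi(p')+6\varepsilon,\qquad \frac F{w_lF_l}\geq\varphi(p')-6\varepsilon .
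\]
As $\varphi(p')\geq\frac1{10}$, this gives $g_i\geq(1-120\varepsilon)g_l$. Hence every producer satisfies $g_i=w_i$ or $g_i\geq(1-120\varepsilon)g$.

If $(1-120\varepsilon)g>1$, then $g_1=\dots=g_M=1$ and $g=g_0$. This gives $H/g=\frac12$, contrary to \eqref{prod}. So $(1-120\varepsilon)g\leq1$, and all $g_i$ lie in $[(1-120\varepsilon)g,g]$, an interval of length at most $240\varepsilon$. The number $2H/g$ is a product of $M$ of the $g_i$, so $(2H/g)^{1/M}$ lies in the same interval. The function $z^{1/M}$ is $5$-Lipschitz on $[\frac1{10},1]$. By \eqref{prod}, $(2H/g)^{1/M}$ is therefore within $60\varepsilon$ of $(2-1/p)^{1/M}$.
\end{proof}

We now place a small copy of a $\Psi$-market inside this oligopoly. Slight differences between the large capacities encode the distribution of the demand.

\begin{proposition}\label{prop_known}
Given a $\Psi$-market satisfying \textbf{A}\ref{A1} and an integer $M$ larger than an absolute constant, one can construct a market with known demand, in time polynomial in $M$ and the length of the data, with the following properties. It has $M+1$ additional producers, one block per producer and constant marginal costs, and it satisfies \textbf{A}\ref{A1}. Each of its well-supported $M^{-3}$-equilibria yields a well-supported $O(1/M)$-equilibrium of the $\Psi$-market. The implied constant is absolute.
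\end{proposition}
\begin{proof}
Put $G=1-1/M$, so that $\frac14\leq G^M\leq e^{-1}$, and
\[
p^*=\frac1{2-G^M},\qquad \pi_0=\frac{G^{M+1}}2,\qquad \pi=\frac{G^M}{2M},\qquad \omega=M^{-2},\qquad \nu=M^{-3}.
\]
The function $f=(1-\pi_0)(1-\Psi)$ is continuous and nondecreasing, and $0\leq f\leq\frac18\leq M\pi$. For $j=1,\dots,M$, let $d_j$ be the least $y\in[0,W]$ with $f(y)\geq j\pi$, or $W$ if there is none. Then
\begin{equation}\label{quant}
\big|\pi\,\#\{j:d_j<y\}-f(y)\big|\leq\pi\leq1/M\qquad\text{for } 0<y\leq W .
\end{equation}

The producers of the $\Psi$-market become \emph{small} producers. Their capacities are multiplied by $\nu/W$, and their prices and costs are transformed by $z\mapsto p^*+\omega(1+z)$. We add the \emph{large} producers $0,\dots,M$ of the base oligopoly, with the capacity of each $j\geq1$ changed to $1+\nu d_j/W$. The demand is the total capacity of the large producers minus $1$.

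Consider a well-supported $M^{-3}$-equilibrium. For any bids, the sales and capacity of a large producer differ by $O(M\nu)$ from those in the base oligopoly. So the large producers play a well-supported $O(M^{-2})$-equilibrium of that oligopoly. Apply Lemma \ref{lem_base} at $p^*$ and at $p^*+2\omega$. Each large producer bids in the window $(p^*,p^*+2\omega]$ with probability $O(M^{-2})$. It bids below the window with probability $G/2+O(M^{-2})$ if it is producer $0$, and $G+O(M^{-2})$ otherwise. At a cost of $O(1/M)$ in total variation, we may drop all these error terms.

All bids available to the small producers lie in the window. The demand that remains for them is determined by three cases.
\begin{itemize}
\item[-] If all large producers are below the window, nothing remains. This has probability $\pi_0$.
\item[-] If only producer $j\geq1$ is above the window, the quantity $\nu d_j/W$ remains. This has probability $\pi$ for each $j$.
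\item[-] Otherwise at least one unit remains, and all small producers sell everything.
\end{itemize}
By \eqref{quant}, the unit at position $\nu y/W$ among the small producers is sold with probability
\[
1-\pi_0-\pi\,\#\{j:d_j<y\}=(1-\pi_0)\Psi(y)+O(1/M).
\]
Hence every bid of a small producer earns $\omega(1-\pi_0)\theta+O(\omega/M)$, where $\theta$ is the payoff of the corresponding bid in the $\Psi$-market. Since $1-\pi_0\geq\frac12$ and $M^{-3}/\omega=1/M$, the claim follows.
\end{proof}

\begin{theorem}\label{thm_hard}
Fix $\gamma>0$. It is PPAD-hard to compute an $N^{-\gamma}$-equilibrium of a market as in Section \ref{sec_basic} with $N$ producers, known demand and individual bands satisfying \textbf{A}\ref{A1}. This holds in each of the following classes, where fixed blocks are allowed.
\begin{itemize}
\item[(a)] Each producer has one block and a constant marginal cost.
\item[(b)] All producers have the same breakpoints, the bands satisfy $b_i^j<a_i^{j+1}$, and the production costs are $A_iq^2+B_iq$ with $A_i>0$.
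\end{itemize}
\end{theorem}
\begin{proof}
Combine Propositions \ref{prop_interval}, \ref{prop_random} and \ref{prop_known}, taking for $M$ a sufficiently large constant multiple of $1/\mu$. This gives a market in class (a) whose number $N_0$ of producers is polynomial in the size of the circuit. Denote its capacities by $w_1,\dots,w_{N_0}$. They are at most $2$ and at least an inverse polynomial in $N_0$. Every well-supported $N_0^{-3}$-equilibrium yields a solution of the circuit. By Lemma \ref{lem_ws}, so does every $N_0^{-10}$-equilibrium.

For class (b), first transform all prices and costs by $z\mapsto(1+z)/3$. Give every producer blocks of sizes $1,w_1,\dots,w_{N_0}$, in this order, and let $Q$ be their sum. For producer $i$, the block corresponding to $w_i$ has its transformed band. Its earlier blocks have strictly increasing fixed prices in $(0,\frac13)$, and its later blocks have strictly increasing fixed prices in $(\frac23,1)$. Increase the demand by the total size of the earlier blocks of all producers. The distinguished blocks are then dispatched exactly as before.

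Take $A_i=A$ and $B_i=c_i-2AQ$, where $c_i$ is the transformed cost and $A=N_0^{-10}/(12Q)$. The marginal cost lies in $[c_i-2AQ,c_i]$, so \textbf{A}\ref{A1} holds. In an $\varepsilon$-equilibrium of the new market, producer $i$ can gain at most $3Q\varepsilon/w_i+6AQ$ in the old one. This is at most $N_0^{-10}$ for an inverse polynomial $\varepsilon$.

In both classes we may add polynomially many producers whose blocks are fixed and come after all adjustable blocks in the merit order. They change no incentive, and they make $N^{-\gamma}$ smaller than the required accuracy.
\end{proof}

\begin{remark}
Class (b) is the format of \cite[Section 6]{AJSV}. The payment there also includes a lump sum equal to the price of the first block. That block is fixed in our construction, so the theorem holds with this convention too.
\end{remark}

\section{Application to Projected Solutions}\label{sec_proj}

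We recall the quadratic model that \cite{ASV,AJSV} attach to a market in class (b). Let $\mathcal C$ be the polytope of payment functions of step bids, with the $L^2$ norm. Given an element of $\mathcal C$, producer $i$ chooses a function $A_iq^2+z_iq+r_i$ subject to
\[
z_i\in[\underline z_i,\overline z_i],\qquad r_i\in[\underline r_i,\overline r_i],\qquad r_i\geq p_i^1,
\]
where $\overline r_i\geq b_i^1$. Its payoff is $(z_i-B_i)q_i(z)+r_i$, where
\[
q_i(z)=e_i\Big(\frac{D+\sum_le_lz_l}{\sum_le_l}-z_i\Big),\qquad e_i=\frac1{2A_i}.
\]
A \emph{projected solution} is an element of $\mathcal C$ that is the projection of a Nash equilibrium of the game it defines.

\begin{proposition}\label{prop_proj}
For all $N\geq2$ and all rational data, this model has exactly one projected solution, and it can be computed in polynomial time.
\end{proposition}
\begin{proof}
The choice $r_i=\overline r_i$ is always feasible, and it is the only optimal one. Write $q(z)=q(0)-\Gamma z$, where $\Gamma=\diag(e)-ee^\top/\sum_le_l$. This matrix is positive semidefinite by the Cauchy--Schwarz inequality, and its diagonal is positive. The payoff of $i$ is concave in $z_i$, with derivative $q_i(z)-\Gamma_{ii}(z_i-B_i)$. The negatives of these derivatives form the gradient of a quadratic function with the positive definite Hessian $\Gamma+\diag(\Gamma_{11},\dots,\Gamma_{NN})$.

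Hence the equilibrium $z$ is the unique minimizer of this function on $\prod_i[\underline z_i,\overline z_i]$, whichever element of $\mathcal C$ is given. The projection of the corresponding quadratic functions is the only projected solution. Both steps are convex quadratic programs, which are solvable in polynomial time \cite{KTK}.
\end{proof}

Together with Theorem \ref{thm_hard}, this gives the following consequence.

\begin{corollary}
Fix $\gamma>0$. Unless all problems in PPAD are solvable in polynomial time, no polynomial-time procedure converts the projected solution into an $N^{-\gamma}$-equilibrium for all markets in class (b) with known demand that satisfy \textbf{A}\ref{A1}.
\end{corollary}

The difference between the two notions is already visible with two producers.

\begin{example}
Take the first instance in \cite[Table 4]{AJSV}, in its original price units. The demand is $1$, and each producer has two blocks of size $\frac12$. The bands are $[15,50]$ and $[51,200]$ for producer 1, and $[20,60]$ and $[61,100]$ for producer 2. The production cost of producer 1 is $10q^2+2q$. The reported projected solution has prices $(37.26,51)$ and $(45.97,61)$.

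At these prices, the ISO buys the two first blocks. Producer 1 can raise its first price to $50$ without losing any sales. Its profit, without the lump sum, then increases from $15.13$ to $21.5$. By comparison, at the prices $(50,51)$ and $(51-\delta,61)$ with $0<\delta<1$, neither producer can increase this profit by more than $\delta/2$.
\end{example}

\section{Conclusion}

We have studied the step-bid market for which projected solutions were introduced. With a fixed priority rule and no adjustable price below marginal cost, its mixed equilibria can be approximated to any fixed accuracy in polynomial time, whereas inverse polynomial accuracy is PPAD-hard. The projected solution is easy to compute, but it need not be an equilibrium of this market. Our hardness proof uses individual price bounds and fixed blocks. It remains open whether the classical Bertrand--Edgeworth oligopoly with a common price range, to which Corollary \ref{cor_be} applies, has an algorithm that is polynomial in $1/\varepsilon$ as well.

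\end{document}
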